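# The Advantage of Interaction in Simulated Annealing: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Monte Carlo simulated annealing (SMC-SA), or population annealing, lets annealing runs interact through resampling. We determine how much this interaction can gain over independent restarts. Suppose that SMC-SA maximizes a polynomially bounded integer objective on $n$ bits with polynomial work, and underestimates the partition functions by at most a polynomial factor. We prove that independent runs with geometric cooling then find a maximizer with work $\exp(O(n^{1/3}\log n))$. No assumption on the landscape or on mixing is needed. We also construct such problems on which every cooling schedule needs work $\exp(\Omega(n^{1/3}))$. If the independent runs must keep the schedule of SMC-SA, the exponent $1/3$ becomes $1/2$. The upper bounds hold on general spaces, and their exponents are sharp up to constant factors, jointly in problem size, accuracy and work.

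## I. INTRODUCTION

Additional computing effort can be spent on simulated annealing (SA) [9] by cooling more slowly or by running more copies. The copies may be independent, as in multi-start SA, or they may interact. In the SMC-SA algorithm of Zhou and Chen [18], they are reweighted and resampled so that the population tracks the Boltzmann distributions. The scheme is an SMC sampler [4], and physicists know it as population annealing [7].

Zhou and Chen compared the tracking errors of SMC-SA and multi-start SA for a common schedule and a large sample size. They offered this as evidence on a broader question: are interacting populations better than independent ones? Their comparison leaves open how large the gain can be, and whether it survives when the independent runs choose their own schedule. Experiments on spin glasses show a large gain even after SA has been tuned [17].

This paper answers both questions in the worst case. Let $e^S$ bound the cost of pure random search, and let $R$ be the number of bits of relative accuracy required. Let $a$ be essentially the logarithm of the work of SMC-SA plus the error in its log-partition functions. Section II gives exact definitions. Our results are as follows.

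- With the schedule of SMC-SA, one run of SA succeeds with probability at least $\exp(-7\sqrt{SRa})$.
- With geometric cooling, multi-start SA succeeds with work $\exp(O((SRa^2)^{1/3}+Ra))$.
- Both exponents are attained with single-bit flips on subsets of the hypercube. The second lower bound holds for every cooling schedule, even one that adapts to the observed objective values.

So, while SMC-SA tracks the Boltzmann distributions, its advantage can be superpolynomial but cannot be exponential.

The closest earlier result is that of Aldous and Vazirani [2]. For search on trees, they showed that cloning successful particles can take polynomial time where restarts take exponential time. Their model has no Boltzmann distribution to track. In the Appendix we adapt their idea to show that our condition on the partition functions cannot be dropped.

Sufficient conditions for SMC to be efficient without global mixing are given in [14], [11], [6] and [5]. Independent weighted runs on a fixed multimodal energy are analyzed in [1]. Samplers with and without resampling are compared in [16] under an idealized model of perfect mixing. We know of no earlier theorem that derives a subexponential guarantee for ordinary SA from the success of SMC on an arbitrary landscape.

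Several of our tools are borrowed. These are the unbiasedness of particle systems [3], the likelihood ratio of Jarzynski [8] and Neal [13], Moser's logarithmic test function [12], and the Picone and Donsker–Varadhan inequalities. Štefankovič, Vempala and Vigoda [15] first used convexity of the log-partition function to obtain a square-root saving in annealing.

Section II fixes the setting and Section III describes the competing multi-start algorithm. Section IV proves the upper bounds, Section V proves their sharpness, and Section VI states what remains open.

## II. REVISITING SMC-SA

Let $H$ be a bounded measurable function, to be maximized on a standard Borel space $\mathcal X$. Initial points are drawn from a probability measure $\nu_0$, which is uniform in [18]. Put $U=\sup H-H$, and fix $0<\xi\le D$ with $U\le D$. An algorithm *succeeds* if it visits
$$\mathcal X_\xi=\{x:U(x)<\xi\}.$$
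Its *work* is the number of initial points and SA moves it uses. We fix $S\ge1$ and define $R\ge 1$ so that
$$\nu_0(\mathcal X_{\xi/2})\ge e^{-S},\qquad R=\log_2(1+D/\xi).$$
For uniform $\nu_0$, one may take $S=n$ on a subset of $\{0,1\}^n$. One may take $S=n\log(e+4L/\xi)$ if $H$ is $L$-Lipschitz in the maximum norm on $[0,1]^n$.

Write $\langle\nu,\phi\rangle=\int\phi\,d\nu$. For real $\beta$ define
$$Z(\beta)=\langle\nu_0,e^{-\beta U}\rangle,\qquad F(\beta)=-\log Z(\beta),\qquad \nu_\beta=e^{F(\beta)-\beta U}\nu_0 .$$
The function $F$ is concave, $F(0)=0$, and
$$0\le F'(\beta)=\langle\nu_\beta,U\rangle\le D,\qquad F(\beta)\le S+\beta\xi/2\quad(\beta\ge0). \tag{1}$$

A proposal kernel $g$ is *symmetric* if $\nu_0(dx)g(x,dy)$ is symmetric. An *SA move* at inverse temperature $\beta$ draws $y\sim g(x,\cdot)$ and accepts it with probability $\min\{1,e^{-\beta(U(y)-U(x))}\}$. This move is reversible for $\nu_\beta$.

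Fix $K\ge1$, a schedule $0=\beta_0\le\dots\le\beta_K$, and symmetric proposals $g_1,\dots,g_K$. Let $P_k$ be the SA move given by $\beta_k$ and $g_k$. Put $\pi_k=\nu_{\beta_k}$ and $\Psi_k=d\pi_k/d\pi_{k-1}$.

**Algorithm 1: SMC-SA [18]**

- Initialization: draw $x_0^1,\dots,x_0^N$ independently from $\nu_0$.
- For $k=1,\dots,K$:
  - Give $x_{k-1}^i$ the normalized weight $w_k^i\propto\Psi_k(x_{k-1}^i)$.
  - Select $N$ parents so that the conditional expected number of copies of $x_{k-1}^i$ is $Nw_k^i$.
  - Move the parents independently by $P_k$ to obtain $x_k^1,\dots,x_k^N$.

Multinomial resampling is used in [18]. Our upper bounds allow any unbiased scheme, including no resampling while the temperature stays constant.

Let $\mu_k$ be the empirical distribution of the $x_k^i$. The usual estimate of $Z(\beta_k)$, and its ratio to the true value, are
$$\hat Z_k=\prod_{j=1}^k\langle\mu_{j-1},e^{-(\beta_j-\beta_{j-1})U}\rangle,\qquad \zeta_k=\frac{\hat Z_k}{Z(\beta_k)}=\prod_{j=1}^k\langle\mu_{j-1},\Psi_j\rangle .$$
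Let $\kappa$ be the first iteration at which a sample lies in $\mathcal X_\xi$.

**Assumption 1:** For some $B\ge1$ and $p>0$,
$$\Pr\big(\kappa\le K,\ \text{and }\zeta_k\ge1/B\text{ for all }k\le\kappa\big)\ge p .$$

The work of SMC-SA is $W=N(K+1)$. Throughout, we put
$$C=WB/p\ge2,\qquad a=1+\log(SC).$$

**Remark 1:** Assumption 1 asks for success and for a weak, one-sided form of tracking. Suppose that $E|\langle\mu_k-\pi_k,\phi\rangle|\le c_k\|\phi\|_\infty$ for all bounded $\phi\ge0$, which is the type of bound studied in [18]. If $\sum_k c_{k-1}\|\Psi_k\|_\infty\le\delta/2$, Markov's inequality gives $\sum_k|\langle\mu_{k-1},\Psi_k\rangle-1|\le1/2$ with probability at least $1-\delta$. On that event every $\zeta_k$ is at least $1/2$.

## III. MULTI-START SIMULATED ANNEALING WITH GEOMETRIC COOLING

The independent runs use the proposal $\bar g=K^{-1}\sum_kg_k$. If SMC-SA uses a single proposal, $\bar g$ is that proposal. Define
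$$m=\big\lceil (SR/a)^{1/3}+R\big\rceil,\qquad \tau=am,\qquad M=16m^2,$$
$$\alpha=4S/D,\qquad \lambda=2^{R/M},\qquad \gamma_j=\alpha(\lambda^j-1)\quad(j\in\mathbb Z).$$
Thus $\gamma_j+\alpha$ grows geometrically, $\gamma_0=0$ and $\gamma_M=4S/\xi$. We record that
$$m\ge\max\{2,R\},\qquad SR\le\tau m^2,\qquad \alpha D+F(\gamma_M)\le7S. \tag{2}$$

**Algorithm 2: Multi-start SA with geometric cooling**

Repeat the following run independently.

- Draw an initial point from $\nu_0$, and draw $\log T$ uniformly from $[4\tau,5\tau]$.
- For $j=1,\dots,M$, make a random number of SA moves with proposal $\bar g$ at inverse temperature $\gamma_j$. Given $T$, these numbers are independent and geometric on $\{0,1,\dots\}$ with mean $T$.

The following heuristic explains the parameters and is not used in the proofs. A run with $e^\tau$ moves per temperature crosses barriers of height $\tau$. By concavity of $F$, the schedule has about $\sqrt{SR/\tau}$ stretches in which such a barrier can form. In each stretch the run may be cut off from the region that SMC-SA follows. That region has Boltzmann mass at least about $e^{-a}$, so the run stays in it with at least about that probability. The total work is then $\exp(\tau+a\sqrt{SR/\tau})$, which is smallest near $\tau=(SRa^2)^{1/3}$. Randomizing $T$ prevents the landscape from being tuned against one cooling speed.

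## IV. COMPLEXITY ANALYSIS

We write $\mathrm{KL}$ for relative entropy and use two standard facts. For probability measures $\rho,\eta$ and bounded $\psi$,
$$\langle\rho,\psi\rangle\le \mathrm{KL}(\rho|\eta)+\log\langle\eta,e^\psi\rangle, \tag{3}$$
$$\eta(A)\ge e^{-\mathrm{KL}(\rho|\eta)}\quad\text{whenever }\rho(A)=1. \tag{4}$$

### A. The Successful Ancestral Line

Define probability measures on paths by
$$Q_k(dx_0\cdots dx_k)=\nu_0(dx_0)\prod_{j=1}^k\Psi_j(x_{j-1})P_j(x_{j-1},dx_j).$$
By induction, under $Q_k$ the point $x_k$ has law $\pi_k$, and $(x_{k-1},x_k)$ has law $\pi_k(dx)P_k(x,dy)$. The next lemma contains all that the upper bounds need from SMC-SA.

**Lemma 1:** Suppose that Assumption 1 holds and $a\le S$. Then there are an index $\ell\le K$ with $\beta_\ell\le4S/\xi$ and a random path $(Y_0,\dots,Y_\ell)$ such that:

1. $Y_\ell\in\mathcal X_\xi$ almost surely.
2. For $k\le\ell$, the law of $(Y_0,\dots,Y_k)$ is at most $CQ_k$.
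3. For $1\le k\le\ell$ and $\beta\in[\beta_{k-1},\beta_k]$, the law of $Y_{k-1}$ is at most $C\nu_\beta$.

*Proof of Lemma 1:* Let $\mathbf x_k^i$ be the ancestral line of $x_k^i$. The expected number of children of $x^i_{k-1}$ is $\Psi_k(x_{k-1}^i)\zeta_{k-1}/\zeta_k$, and $\zeta_k$ is known after iteration $k-1$. Induction on $k$ therefore gives
$$E\Big[\zeta_k\sum_i\phi(\mathbf x_k^i)\Big]=N\langle Q_k,\phi\rangle\qquad(\phi\ge0). \tag{5}$$

Choose $\ell$ so that the event $\{\kappa=\ell,\ \min_{k\le\ell}\zeta_k\ge1/B\}$ has probability at least $p/(K+1)$. Condition on this event, and let $Y$ be the ancestral line of the first sample in $\mathcal X_\xi$. On the event, $\phi(Y_0,\dots,Y_k)\le B\zeta_k\sum_i\phi(\mathbf x_k^i)$. So (5) gives property 2.

It follows that the law of $Y_{k-1}$ is bounded by both $C\pi_{k-1}$ and $C\pi_k$. Property 3 follows because $F(\beta)-\beta U(x)$ is concave in $\beta$.

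On the same event, no sample before iteration $\ell$ lies in $\mathcal X_\xi$, so $\hat Z_\ell\le e^{-\beta_\ell\xi}$. By (1), $1/B\le e^{S-\beta_\ell\xi/2}$. Since $\log B\le a\le S$, we get $\beta_\ell\le4S/\xi$. ■

### B. Comparison under a Common Schedule

**Theorem 1:** Under Assumption 1, one run of SA that starts from $\nu_0$ and applies $P_1,\dots,P_K$ succeeds with probability at least $\exp(-7\sqrt{SRa})$.

*Proof of Theorem 1:* If $a>S$, the initial point alone gives the bound. Otherwise take $Y$ from Lemma 1. Let $\rho$ be its law, and let $\eta$ be the law of the SA path up to time $\ell$. Since $\rho\le CQ_\ell$ and $dQ_\ell/d\eta=\prod_k\Psi_k(x_{k-1})$,
$$\mathrm{KL}(\rho|\eta)\le a+\sum_{k=1}^\ell\int_{\beta_{k-1}}^{\beta_k}\big(F'(\beta)-EU(Y_{k-1})\big)\,d\beta .$$
For $\beta\in[\beta_{k-1},\beta_k]$ and $t>0$, Jensen's inequality and property 3 give
$$e^{-tEU(Y_{k-1})}\le C\,\frac{Z(\beta+t)}{Z(\beta)}\le Ce^{-tF'(\beta+t)} .$$
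Hence $EU(Y_{k-1})\ge F'(\beta+t)-a/t$.

Take $t=s(\alpha+\beta)$ with $s>0$. Then $\int_0^{\beta_\ell}(a/t)\,d\beta\le aR/s$, and
$$\int_0^{\beta_\ell}F'(\beta+t)\,d\beta=\frac{F((1+s)\beta_\ell+s\alpha)-F(s\alpha)}{1+s}\ge(1-s)F(\beta_\ell)-s\alpha D .$$
By (2), $\mathrm{KL}(\rho|\eta)\le a+7sS+aR/s$. The best $s$ makes this $a+2\sqrt{7SRa}\le7\sqrt{SRa}$. Now apply (4). ■

### C. Comparison with Geometric Cooling

Let $\bar P_\beta$ be the SA move with proposal $\bar g$. Its Dirichlet form is
$$\mathcal E_\beta(\phi,\psi)=\frac12\iint(\phi(x)-\phi(y))(\psi(x)-\psi(y))\,\nu_\beta(dx)\bar P_\beta(x,dy),$$
and $\mathcal E_\beta(\phi)=\mathcal E_\beta(\phi,\phi)$. Off the diagonal,
$$\nu_\beta(dx)\bar P_\beta(x,dy)=e^{F(\beta)-\beta V}\nu_0(dx)\bar g(x,dy),\qquad V=\max\{U(x),U(y)\}. \tag{6}$$
A geometric number of moves with mean $t$ has the kernel
$$G_\beta^t=\sum_{i\ge0}\frac{t^i}{(1+t)^{i+1}}\bar P_\beta^{\,i}.$$
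By reversibility, it sends the measure $h\nu_\beta$ to $(G_\beta^th)\nu_\beta$.

**Lemma 2:** Let $h\ge0$ be bounded and let $f=G_\beta^th$. For bounded $\phi$,
$$\langle\nu_\beta,(h-f)\phi\rangle=t\,\mathcal E_\beta(f,\phi). \tag{7}$$
If $\inf h>0$, then for every bounded $w\ge0$,
$$\mathcal E_\beta(\log f)\le1/t,\qquad \langle\nu_\beta,hw/f\rangle\le\langle\nu_\beta,w\rangle+t\,\mathcal E_\beta(\sqrt w). \tag{8}$$

*Proof of Lemma 2:* The identity $(1+t)f=h+t\bar P_\beta f$ gives (7).

Take $\phi=1/f$ and use $(y-z)^2/(yz)\ge(\log y-\log z)^2$. This gives $\langle\nu_\beta,h/f\rangle+t\mathcal E_\beta(\log f)\le1$, and hence the first bound.

For the second, take $\phi=w/f$. The arithmetic–geometric mean inequality gives
$$(f(x)-f(y))\Big(\frac{w(x)}{f(x)}-\frac{w(y)}{f(y)}\Big)\le\big(\sqrt{w(x)}-\sqrt{w(y)}\big)^2 .$$
■

The function $\Phi$ in the next lemma measures how far a distribution remains from equilibrium after time $t$. Its values lie in an interval of length $a$, and this is what makes a random cooling speed effective.

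**Lemma 3:** Let $\sigma\le C\nu_\beta$ be a probability measure and let $0<\varepsilon\le1$. Put
$$u^t=G_\beta^t\frac{d\sigma}{d\nu_\beta},\qquad \rho^t=u^t\nu_\beta,\qquad w^t=u^t+\varepsilon,\qquad \Phi(t)=\langle\sigma,\log w^t\rangle .$$
Then:

1. $0\le\mathrm{KL}(\rho^t|\nu_\beta)\le\Phi(t)\le a$.
2. $\langle\sigma-\rho^t,\phi\rangle^2\le Ct\,\mathcal E_\beta(\phi)$ for bounded $\phi$.
3. $\mathcal E_\beta(\log w^t)\le1/t$ and $\mathcal E_\beta(\sqrt{w^t})\le C/t$.

*Proof of Lemma 3:* We have $0\le u^t\le C$, so $\Phi(t)\le\log(C+1)\le a$. By (7),
$$\Phi(t)-\langle\rho^t,\log w^t\rangle=t\,\mathcal E_\beta\big(u^t,\log(u^t+\varepsilon)\big)\ge0 .$$
Since $w^t\ge u^t$, this proves part 1.

Again by (7), $t\mathcal E_\beta(u^t)=\langle\sigma-\rho^t,u^t\rangle\le C$. Part 2 follows from (7) and the Cauchy–Schwarz inequality.

For part 3, apply (8) with $h=d\sigma/d\nu_\beta+\varepsilon$. Then use $(\sqrt y-\sqrt z)^2\le\frac14\max\{y,z\}(\log y-\log z)^2$. ■

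We next bound how quickly the Dirichlet form changes along the schedule. Write $h_j=\gamma_j-\gamma_{j-1}$ and $\operatorname{osc}\phi=\sup\phi-\inf\phi$.

**Lemma 4:** There are numbers $\delta_1,\dots,\delta_M\in[0,2\tau]$ with $\sum_j\delta_j\le27\tau m$ such that, for all bounded $\phi$ and all $\beta\in[\gamma_{j-1},\gamma_j]$,
$$\mathcal E_\beta(\phi)\le e^{\delta_j}\mathcal E_{\gamma_j}(\phi)+e^{-9\tau}(\operatorname{osc}\phi)^2 .$$

*Proof of Lemma 4:* Put
$$\theta_j=\gamma_{j-1}-\gamma_{j-16m},\qquad v_j=F'(\gamma_{j-16m})+9\tau/\theta_j,\qquad \delta_j=h_j\big(v_j-F'(\gamma_j)\big)\ge0 .$$
On $\{V\le v_j\}$, the ratio of the measure (6) at $\beta$ to the same measure at $\gamma_j$ is at most
$$\exp\big((\gamma_j-\beta)(v_j-F'(\gamma_j))\big)\le e^{\delta_j}.$$
The remaining pairs have mass at most $2\nu_\beta(U>v_j)$. Since $\beta-\theta_j\ge\gamma_{j-16m}$,
$$\nu_\beta(U>v_j)\le e^{-\theta_jv_j}\frac{Z(\beta-\theta_j)}{Z(\beta)}\le e^{-\theta_j(v_j-F'(\beta-\theta_j))}\le e^{-9\tau}.$$
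This proves the inequality. It remains to bound the $\delta_j$.

We have $\lambda-1\le R/M$ and $\lambda^{16m}\le1+R/m\le2$. The number $\theta_j$ is a sum of $16m-1$ increments, each at least $h_j/2$. Therefore
$$9\tau h_j/\theta_j\le1.2\,\tau/m. \tag{9}$$
Concavity and (2) give $(\alpha+\gamma)F'(\gamma)\le7S$ for $-\alpha<\gamma\le\gamma_M$. Also $h_j\le2(\lambda-1)(\alpha+\gamma_{j-16m})$. Hence $h_jF'(\gamma_{j-16m})\le14SR/M\le\tau$, and (9) yields $\delta_j\le2\tau$.

Let $\Sigma=\sum_{j=1}^Mh_jF'(\gamma_j)$, so that $\Sigma\le F(\gamma_M)$. Since $h_j=\lambda^{16m}h_{j-16m}$,
$$\sum_{j=1}^Mh_jF'(\gamma_{j-16m})-\Sigma\le\lambda^{16m}\big(D|\gamma_{-16m}|+\Sigma\big)-\Sigma=(\lambda^{16m}-1)(\alpha D+\Sigma).$$
By (2), this is at most $7SR/m\le7\tau m$. The terms (9) add at most $19.2\,\tau m$. ■

**Theorem 2:** Under Assumption 1, each run of Algorithm 2 succeeds with probability at least $e^{-157\tau}$. The expected work until success is at most $e^{165\tau}$, where
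$$\tau\le(SRa^2)^{1/3}+2Ra .$$

*Proof of Theorem 2:* One run has expected work at most $1+Me^{5\tau}\le e^{8\tau}$. By Wald's identity, it suffices to prove the first statement.

If $\tau>S$, the initial point alone gives the bound. So assume $\tau\le S$, and put $\varepsilon=1/m$. Then
$$a\le S,\qquad Cm\le CS=e^{a-1}. \tag{10}$$

*Step 1: Reference distributions.* Take $\ell$ and $Y$ from Lemma 1. Let $J\in\{1,\dots,M\}$ be the least index with $\gamma_J\ge\beta_\ell$. Put $k_0=0$ and $k_j=\max\{k\le\ell:\beta_k\le\gamma_j\}$ for $1\le j\le J$. Let $\sigma_j$ be the law of $Y_{k_j}$.

Then $\sigma_J$ is the law of $Y_\ell$, and Lemma 1 gives $\sigma_j\le C\nu_{\gamma_j}$ for $j<J$. For these $j$, let $\rho_j^t$, $w_j^t$ and $\Phi_j$ be the objects of Lemma 3. None of them depends on $T$.

Now fix $T$. Let $\eta_j=f_j\nu_{\gamma_j}$ be the law of the run after stage $j$. Then
$$f_0=1,\qquad f_j=G_{\gamma_j}^T\big(d\eta_{j-1}/d\nu_{\gamma_j}\big).$$
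By induction, $\operatorname{osc}\log f_j\le\gamma_jD$. By (8), $\mathcal E_{\gamma_j}(\log f_j)\le1/T$. We shall bound
$$A_j=-\langle\sigma_j,\log f_j\rangle,\qquad A_0=0 .$$

*Step 2: One stage.* Fix $1\le j\le J$. Let $w=w_j^{Te^a}$ if $j<J$, and let $w=1$ if $j=J$. Put
$$\psi=\log(w/f_j),\qquad t_j=Te^{-\delta_j-2a},\qquad \rho=\rho_{j-1}^{t_j}.$$
By part 3 of Lemma 3, $\mathcal E_{\gamma_j}(\psi)\le4/T$. By (10),
$$\operatorname{osc}\psi\le\log(1+Cm)+\gamma_MD\le4S\,2^R\le e^{a+m}\le e^{2\tau}.$$
Since $T\le e^{5\tau}$, Lemma 4 gives
$$\mathcal E_\beta(\psi)\le5e^{\delta_j}/T\qquad\text{for }\beta\in[\gamma_{j-1},\gamma_j]. \tag{11}$$

If $k_{j-1}<k\le k_j$, then $\beta_k$ lies in this interval. Property 2 of Lemma 1 and $g_k\le K\bar g$ give
$$E\big(\psi(Y_k)-\psi(Y_{k-1})\big)^2\le2CK\,\mathcal E_{\beta_k}(\psi).$$
There are at most $K\le C$ such indices, and $e^{\delta_j}/T\le e^{-2\tau}\le e^{-4a}$. Hence
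$$\langle\sigma_j-\sigma_{j-1},\psi\rangle^2\le10C^4e^{-4a}\le\varepsilon^2. \tag{12}$$
Part 2 of Lemma 3, with (10) and (11), gives
$$\langle\sigma_{j-1}-\rho,\psi\rangle^2\le5Ce^{-2a}\le\varepsilon^2,\qquad \langle\sigma_{j-1}-\rho,\log f_{j-1}\rangle^2\le Ce^{-2a}\le\varepsilon^2. \tag{13}$$
By (8) and part 3 of Lemma 3,
$$\langle\eta_{j-1},e^\psi\rangle\le\langle\nu_{\gamma_j},w\rangle+T\mathcal E_{\gamma_j}(\sqrt w)\le1+\varepsilon+Ce^{-a}\le1+2\varepsilon. \tag{14}$$
Combining (3), (12)–(14) and part 1 of Lemma 3, we obtain
$$\begin{aligned}
\langle\sigma_j,\psi\rangle&\le\langle\rho,\psi\rangle+2\varepsilon\\
&\le\mathrm{KL}(\rho|\nu_{\gamma_{j-1}})-\langle\rho,\log f_{j-1}\rangle+4\varepsilon\\
&\le\Phi_{j-1}(t_j)+A_{j-1}+5\varepsilon .
\end{aligned}$$
The left side equals $\Phi_j(Te^a)+A_j$ if $j<J$, and equals $A_J$ if $j=J$. Summing over $j$ gives
$$A_J\le80m+a+\sum_{j=1}^{J-1}\Big[\Phi_j\big(Te^{-\delta_{j+1}-2a}\big)-\Phi_j\big(Te^a\big)\Big]. \tag{15}$$

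*Step 3: Averaging over the speed.* Suppose that a function takes values in $[0,a]$. Its integrals over an interval and over a translate of that interval by $d$ then differ by at most $ad$. Since $\log T$ is uniform on an interval of length $\tau$, the $j$th bracket in (15) has mean at most $a(\delta_{j+1}+3a)/\tau$. By Lemma 4,
$$EA_J\le80m+a+\frac a\tau\big(27\tau m+48am^2\big)\le156\tau .$$

Finally, $\sigma_J\le C\nu_{\beta_\ell}$ is concentrated on $\mathcal X_\xi$. On that set $d\nu_{\beta_\ell}/d\nu_{\gamma_J}\le e^{h_J\xi}$, and $h_J\xi\le8SR/M\le\tau/2$. Thus $\mathrm{KL}(\sigma_J|\nu_{\gamma_J})\le\tau$, and
$$E\,\mathrm{KL}(\sigma_J|\eta_J)=\mathrm{KL}(\sigma_J|\nu_{\gamma_J})+EA_J\le157\tau .$$
By (4) and Jensen's inequality, $E\,\eta_J(\mathcal X_\xi)\ge e^{-157\tau}$. ■

**Corollary 2.1:** Let $\nu_0$ be uniform on $\mathcal X\subseteq\{0,1\}^n$, and let $H$ be integer-valued with polynomially bounded range. Suppose that Assumption 1 holds for $\xi=1$, with $W$, $B$ and $1/p$ polynomial in $n$. Then Algorithm 2 finds a maximizer with expected work $\exp(O(n^{1/3}\log n))$.

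*Proof of Corollary 2.1:* Take $S=n$. Both $R$ and $a$ are $O(\log n)$. ■

**Remark 2:** Theorem 2 also transfers lower bounds from one chain to a population. Suppose that Algorithm 2 needs work $e^{\Omega(n)}$ on such a problem for every value of $a$. Then every instance of Algorithm 1 with the same proposal has $\log(WB/p)=\Omega(n/\log n)$.

## V. WORST-CASE PROBLEMS

### A. Construction

Let $1\le r\le q$ be integers. Let $b$ be a positive multiple of $4$ and $\Delta$ a positive multiple of $8$, with $n=8q\Delta\ge b$. A point $(y,z)\in\{0,1\}^n\times\{0,1\}^b$ has *level* $u=|y|$, the number of ones in $y$, and *key* $z$.

For $0\le j\le q$, put $u_j=n/4-j\Delta$. Let $z_j=0$ for even $j$, and let $z_j$ be one fixed string with $b/2$ ones for odd $j$. The feasible set $\mathcal X$ is defined as follows.

- At level $u_j$, called *gate* $j$, only the key $z_j$ is allowed.
- For $j\ge1$, at the *corridor* levels $u_j+1,\dots,u_{j-1}-2$, exactly the keys of even parity are allowed.
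- At all other levels every key is allowed. Among these is the level $u_{j-1}-1$, called *room* $j$.

The measure $\nu_0$ is uniform on $\mathcal X$. The proposal flips one of the $n+b$ bits uniformly at random, and stays put if the result is infeasible. So a key can be changed in a room but not in a corridor.

The objective is $H=-U$, where
$$U(y,z)=\omega(|y|),\qquad \omega(u)=\sum_{i=0}^{u-1}\omega_i,\qquad \omega_i=\lceil n^2e^{ri/n}\rceil .$$
Take $D=\omega(n)$ and $\xi=\omega(n/8)$. Success then means passing below the last gate. Level $0$ has mass at least $2^{-n}$, so we take $S=n$. The ratio $D/\xi$ is within a factor $2$ of $\sum_{i=0}^7e^{ir/8}$, so $R\asymp r$. Here $\asymp$ means equality up to absolute constant factors.

### B. Performance of SMC-SA

**Lemma 5:** On this problem, there are a schedule and a sample size with $2^b\le W\le(n2^b)^{O(1)}$ for which SMC-SA with multinomial resampling has the following properties. For all $k\le K$ and all $\phi$,
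$$E|\langle\mu_k-\pi_k,\phi\rangle|\le\|\phi\|_\infty/(5\sqrt K).$$
With probability at least $0.9$, every $\zeta_k$ is at least $1/2$ and the final population contains a maximizer.

*Proof of Lemma 5:* Put $\beta^{(0)}=0$ and $\beta^{(i)}=(2D)^{-1}(1+1/(2n))^{i-1}$ for $i\ge1$. Stop at the first value that is at least $\log n$. Stage $i\ge1$ holds $\beta^{(i)}$ for
$$t_0=4n^22^b(b+1)(n+b)$$
iterations. There are $O(n^2)$ stages.

*Step 1: Level weights.* By symmetry, SA moves project to a chain on the pairs $(u,z)$. This chain is reversible for the weights
$$L_\beta(u)\propto\binom nu e^{-\beta\omega(u)},\qquad\max_uL_\beta(u)=1 .$$
These weights are log-concave, and their least mode $u^*(\beta)$ is nonincreasing in $\beta$. Their sum $c_\beta$ over all feasible pairs lies in $[1,(n+1)2^b]$.

For consecutive stage values $\beta<\beta'$,
$$L_{\beta'}(u)/L_\beta(u)\le\exp\big(-(\beta'-\beta)[\omega(u)-\omega(u^*(\beta))]\big).$$
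Comparing the mode with level $0$ gives $\beta\omega(u^*(\beta))\le n$. Together with $\beta^{(1)}D=1/2$, this shows that $(\beta'-\beta)\omega(u^*(\beta))\le1/2$. Hence
$$L_{\beta'}/L_\beta\le1\ \text{ on }\{u\ge u^*(\beta)\},\qquad L_{\beta'}/L_\beta\le2\ \text{ everywhere}. \tag{16}$$

We use a standard bound for finite reversible chains [10, Chapter 2]. The mean time to hit a set is at most the total weight of the states accessible before the hit, times the sum of the inverse conductances along any path to the set.

From a state of level $u<u^*(\beta)$, level $u+1$ can be reached by at most $b$ key flips and one upward move. Each of these edges has conductance at least $L_\beta(u)/(n+b)$. The levels up to $u$ have total weight at most $n2^bL_\beta(u)$. So from any state below the mode, the mean time to reach level $u^*(\beta)$ is at most $t_0/4$.

*Step 2: Future weights.* Fix $l\le K$. Define $f_l=1$ and $f_{k-1}=\Psi_kP_kf_k$. These functions depend only on $(u,z)$, and $\langle\pi_k,f_k\rangle=1$. We claim that
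$$f_k\le\Gamma:=4(n+1)2^b . \tag{17}$$
Put $v_k=f_k/c_{\beta_k}$. Then
$$\sum_{(u,z)}L_{\beta_k}(u)\,v_k(u,z)=1,\qquad v_{k-1}=\frac{L_{\beta_k}}{L_{\beta_{k-1}}}\,P_kv_k .$$
We prove the following by backward induction over the stages. At the first index $k$ of each stage, $P_kv_k$ is at most $1$ at or above the mode, and at most $2$ everywhere. This holds in the stage containing $l$, where $v_k=1/c_{\beta_k}$.

Suppose that it holds at $k$. By (16), $v=v_{k-1}$ is at most $1$ at or above the mode of the preceding stage, and at most $4$ everywhere. Let $P$ be the kernel of that stage. Each $P^sv$ has weighted sum $1$, so it is at most $1$ at the mode. A move changes the level by at most one, so induction on $s$ gives $P^sv\le1$ above the mode as well. Below the mode, the strong Markov property and Step 1 give $P^{t_0}v\le1+4\cdot\frac14=2$.

This completes the induction. It also shows that every $v_k$ is at most $4$, which gives (17).

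*Step 3: Fluctuations.* We use the usual martingale argument [3]. Let $|\phi|\le1$, $\phi_l=\phi$ and $\phi_{k-1}=\Psi_kP_k\phi_k$. By (17), $|\phi_k|\le\Gamma$. The sequence $\zeta_k\langle\mu_k,\phi_k\rangle$ is a martingale with mean $\langle\pi_l,\phi\rangle$. The samples of each iteration are conditionally independent, so
$$E\big(\zeta_l\langle\mu_l,\phi\rangle-\langle\pi_l,\phi\rangle\big)^2\le\frac{\Gamma^2}N\sum_{k=0}^lE\zeta_k^2. \tag{18}$$

Take $N=200(K+1)^2\Gamma^2$. With $\phi=1$, (18) gives $\max_kE\zeta_k^2\le2$. Its right side is therefore at most $1/(100(K+1))$. The tracking bound follows from
$$|\langle\mu_l-\pi_l,\phi\rangle|\le|\zeta_l\langle\mu_l,\phi\rangle-\langle\pi_l,\phi\rangle|+|\zeta_l-1| .$$

By Chebyshev's inequality, some $\zeta_l$ falls below $1/2$ with probability at most $0.04$. Since $\omega(u)\ge u$ and $\beta_K\ge\log n$, level $0$ has $\pi_K$-mass at least $(1+1/n)^{-n}>1/3$. By (18), the final population misses this level with probability at most $0.045$. ■

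### C. Performance of Multi-start SA

A *cooling run* starts from $\nu_0$ and makes SA moves, with the proposal above, at nondecreasing inverse temperatures $\beta\ge0$. Each temperature may depend on the objective values seen so far and on independent randomness.

**Lemma 6:** A cooling run succeeds within $T$ moves with probability at most
$$e^{-n/8}+\Big(2^{-b/2}+Te^{-r\Delta/(512q)}\Big)^q .$$

*Proof of Lemma 6:* All infeasible points have level at most $n/4$. So by Hoeffding's inequality, the run starts above level $n/4$ except with probability $e^{-n/8}$. It must then visit the gates in order.

Condition on the independent randomness and on the history up to the first visit to gate $j-1$. It suffices to show that gate $j$ is reached within $T$ further moves with probability at most the expression in parentheses.

At the levels $u_j+2,\dots,u_{j-1}-2$, every flip of $y$ is feasible. There the ratio of the upward to the downward transition probability is
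$$\frac{n-u}{u}\,e^{-\beta\omega_u}.$$
Let $\bar u=u_j+\Delta/2$ and $\Lambda=\log((n-\bar u)/\bar u)>1$. Call a move *warm* if $\beta\omega_{\bar u}\le\Lambda$, and *cold* otherwise. All warm moves precede all cold moves.

Put $x=r\Delta/(4n)=r/(32q)$, so that $2/n\le x\le1/32$. Rounding changes each $\log\omega_i$ by at most $n^{-2}\le x/4$. Hence $\omega_{i+\Delta/4}/\omega_i\ge e^{3x/4}$. It follows that the logarithm of the ratio above is

- at least $\Lambda(1-e^{-3x/4})\ge x/2$ for warm moves at levels $u\le\bar u-\Delta/4$;
- at most $\Lambda(1-e^{3x/4})\le-x/2$ for cold moves at levels $u\ge\bar u+\Delta/4$.

Consider two kinds of passages against this drift:

1. from $\bar u-\Delta/4$ down to $u_j+1$ by warm moves, never rising above the starting level;
2. from $\bar u+\Delta/4$ up to room $j$ by cold moves, never falling below the starting level.

During an attempt at these passages, $e^{-xu/2}$ and $e^{xu/2}$ respectively are supermartingales. Each passage covers $\Delta/4-1\ge\Delta/8$ levels. By optional stopping and a union bound over starting times, some passage occurs with probability at most
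$$Te^{-x\Delta/16}=Te^{-r\Delta/(512q)}.$$

Let $t^*$ be the first time at level $u_j+1$. Let $s^*$ be the first time at which the level is at most $\bar u$ and the next move is cold. Suppose that gate $j$ is reached without either passage. Then the move arriving at time $t^*$ is cold, so $s^*<t^*$. Between time $s^*$ and its arrival at the gate, the run does not visit the room, so its key is fixed. Its key at time $s^*$ must therefore be $z_j$.

It remains to bound the probability that $s^*<t^*$ and that the key at time $s^*$ is $z_j$. Fix a permutation $\Pi$ of the key coordinates. On the levels strictly between the two gates apply the map
$$z\mapsto z_{j-1}\oplus\Pi(z\oplus z_{j-1}),$$
and on higher levels apply the identity. This map preserves levels and parity, and it fixes the key $z_{j-1}$. So it commutes with the SA moves from all levels above $u_j+1$. The temperatures depend only on the levels visited. Hence the map preserves the law of the run stopped at $t^*$, and it leaves $s^*$ unchanged.

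Consequently, on $\{s^*<t^*\}$ the coordinates of $z\oplus z_{j-1}$ at time $s^*$ are exchangeable. The string $z_j\oplus z_{j-1}$ has $b/2$ ones, so the probability is at most $\binom b{b/2}^{-1}\le2^{-b/2}$. ■

**Theorem 3:** Let $1\le r\le q$ be integers, and let $b\ge\log q$ be a positive multiple of $4$. There are two problems of the above form on which SMC-SA satisfies Assumption 1 with $B=2$, $p=0.9$, $R\asymp r$ and $a\asymp b$. They have the following properties.

1. On the first, $S\asymp bq^3/r$, so $bq\asymp(SRa^2)^{1/3}\asymp\tau$. Every sequence of cooling runs with total work at most $e^{bq/10}$ succeeds with probability at most $2e^{-bq/14}$. Each run may be designed using the outcomes of the earlier ones.
2. On the second, $S\asymp bq^2/r$, so $bq\asymp\sqrt{SRa}$. One run of SA with the schedule of SMC-SA succeeds with probability at most $2\cdot2^{-bq/4}$.

*Proof of Theorem 3:* For the first problem take $\Delta=512b\lceil q^2/r\rceil$. For the second take $\Delta=512Ab\lceil q/r\rceil$, where $A$ is a large absolute integer. In both cases $\log n=O(b)$, so Lemma 5 gives the statements about SMC-SA.

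Whenever $Te^{-r\Delta/(512q)}\le2^{-b/2}$, Lemma 6 bounds the success probability of one run by
$$e^{-n/8}+2^{(1-b/2)q}\le2\cdot2^{-bq/4}.$$

On the first problem $r\Delta/(512q)\ge bq$, so the condition holds for $T\le e^{bq/10}$. A union bound over at most $e^{bq/10}$ runs proves part 1.

On the second problem $r\Delta/(512q)\ge Ab$, while $\log K=O(b+\log A)$. So the condition holds for $T=K$ once $A$ is large enough. ■

**Remark 3:**

- Up to constant factors, part 1 covers all triples with $a\ge\log S$ and $S\ge aR^2$. The first condition is built into the definition of $a$. The second says that the cube-root term dominates in Theorem 2.
- Take $r=1$ and $b=4\lceil\log q\rceil$ with $q\ge2$. The objective is then integer-valued and polynomially bounded, and SMC-SA finds a maximizer with polynomial work. Every cooling schedule needs work $\exp(\Omega(n^{1/3}\log^{2/3}n))$.
- Replace the points of $\mathcal X$ by disjoint closed unit intervals. This gives the same separations for a continuous objective on a compact subset of $\mathbb R$.

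## VI. CONCLUSION AND FUTURE RESEARCH

We determined the worst-case advantage of SMC-SA over multi-start SA when SMC-SA estimates the partition functions adequately. For polynomial work and accuracy, the logarithm of the advantage is the square root of the problem size under a common schedule, up to logarithmic factors. When the independent runs choose their own schedule, it is the cube root. Geometric cooling at a random speed attains the cube root, and no cooling schedule improves on it. A comparison under a common schedule can therefore overstate the benefit of interaction by a superpolynomial factor.

Three questions remain. Our upper bounds require the temperatures of SMC-SA to be fixed in advance, because (5) can fail when they depend on the population. Our lower bounds in Section V do not cover reheating. Finally, the extremal problems are artificial, and we do not know the size of the advantage on spin glasses.

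## VII. APPENDIX: THE CONDITION ON THE PARTITION FUNCTIONS IS NEEDED

The following example adapts the tree searches of [2].

**Proposition 1:** There are problems with $2^{O(n)}$ states and an integer objective of range $3n$ with the following properties. SMC-SA finds the maximizer with work $O(n^2)$ and probability $1-o(1)$. Multi-start SA needs work $e^{\Omega(n)}$, whatever positive temperatures it uses.

*Proof of Proposition 1:* Take a path $s_0,\dots,s_n$ with $H(s_i)=i$. Let $s_0$ be the root of a complete binary tree of depth $2n$, on which $H$ is minus the depth. For $1\le i<n$, join $s_i$ to the root of a complete binary *side tree* of depth $n$, on which $H=i$. Propose each neighbor with probability $1/3$, and otherwise stay put. A uniform initial point lies in the large tree except with probability at most $n2^{-n}$.

Run SMC-SA with multinomial resampling, $N=n$, $K=3n$ and $\beta_k=k\log n$. Suppose that the best samples are not yet optimal and lie outside the side trees. Each new sample picks a best parent with probability at least $1/2$, and then improves on it with probability $1/3$. So the best value rises by one except with probability at most $(5/6)^n$. When it rises, every best sample has just improved, and so lies outside the side trees. The total failure probability is at most $n^22^{-n}+3n(5/6)^n$.

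Now consider one run of SA. At $s_i$, the proposals of $s_{i+1}$ and of the side tree are equally likely, and both are always accepted. Inside a side tree, the depth is a random walk with bias $2:1$ toward the leaves, at every temperature. From the root it reaches a leaf before $s_i$ with probability at least $1/2$. Each excursion from the leaves reaches $s_i$ with probability at most $2^{-n}$. A run of $T$ moves therefore reaches $s_n$ with probability at most $n2^{-n}+(3/4)^{n-1}+T2^{-n}$. A union bound over the runs finishes the proof. ■
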